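# SPECTRA OF LARGE SYMMETRIC NONNEGATIVE MATRICES AND THEIR MAXIMAL ANGLE WITH POSITIVE SEMIDEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is proved that any $n$ numbers in $[-1,1]$ with sum at least $\eta n$, where $\eta>0$, together with any number $\rho\ge C_\eta n^{1/3}$, are the eigenvalues of a symmetric nonnegative matrix. For small $\eta$ the exponent $1/3$ is best possible. If the sum is only nonnegative, then $\rho\ge Cn^{3/7}\sqrt{\log n}$ suffices. For an arbitrary long list of unit norm, the Euclidean distance to the set of spectra of symmetric nonnegative matrices is determined, within any fixed error, by the mean of the list, its length and a bounded number of its entries. This gives asymptotically the maximal angle between the nonnegative cone and the positive semidefinite matrices with any prescribed eigenvalues.

**Key words.** Maximal angle, Positive semidefinite matrices, Nonnegative matrices, Inverse eigenvalue problem, Perron root.

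**AMS subject classifications.** 15B48, 15A18, 15A29.

## 1. Introduction.

Hiriart-Urruty and Seeger [8] asked how large the angle between two copositive matrices can be. Goldberg and Shaked-Monderer [5] showed that the maximal angle $\gamma_n$ between a positive semidefinite and a symmetric nonnegative matrix of order $n$ tends to $\pi$. Their examples come from generalized quadrangles and have very special spectra. S. Zhang [17] later showed that, among adjacency matrices of graphs, these examples have the optimal rate of convergence. Q. Zhang [16] proved that $\cos\gamma_5=-(1+1/\sqrt5)/2$.

As observed in [5], the obstacle to computing such angles is the symmetric nonnegative inverse eigenvalue problem: which lists are spectra of symmetric nonnegative matrices? The proof in [16] uses Spector's solution [14] for trace zero and order five, and rests on the conditions that the sum of the eigenvalues and the sum of their cubes are nonnegative. Little is known in large order; see the survey [11] and, for recent work in order five, [10].

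A standard way to pose the problem, going back to Guo [7], is to fix all eigenvalues but one and ask how large the Perron root $\rho$ must be. For $n$ numbers in $[-1,1]$ with positive mean, classical criteria such as that of Kellogg and Fiedler [4] may require $\rho$ of order $n$. A random choice of eigenvectors gives order $\sqrt{n\log n}$. The cubic condition requires at most order $n^{1/3}$.

In this paper, we show that the two conditions used in [16] govern the problem in large order, in the following senses. For numbers in $[-1,1]$ with mean at least a fixed $\eta>0$, the order $n^{1/3}$ is sufficient, and the eigenvalues are realized exactly. For nonnegative mean we obtain $n^{3/7}\sqrt{\log n}$. To our knowledge, no general bound below $\sqrt n$ was known in either case. If a small angular error is allowed, then for every long list the problem reduces to the trace condition and a problem of bounded order. In particular, let $P$ be an $n\times n$ positive semidefinite matrix whose largest eigenvalue is $o(\|P\|)$. Then the maximal angle between a nonnegative matrix and a matrix with the eigenvalues of $P$ is $\pi/2+\angle(P,I)-o(1)$.

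The main tool is a family of orthogonal bases whose transition matrices are nearly nonnegative or nearly nonpositive, according to a prescribed pattern. They are built from Gauss sums, and are relatives of the quadrangles in [5] and of the graphs in [1, 3]. Prescribing signs by Weil's bound is an idea of Graham and Spencer [6]. We also use Fiedler's method of joining matrices [4], in a form resembling the spectral tetris of [2], and a version of the spectral regularity lemma [15].

The paper is organized as follows. Section 2 collects notation and three lemmas. Section 3 constructs the bases. Section 4 treats the Perron root, and Section 5 treats the maximal angle. Section 6 contains concluding remarks.

## 2. Preliminaries.

Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices, with inner product $\operatorname{Tr}(AB)$, and let $\mathcal N_n\subset\mathcal S_n$ be the cone of nonnegative matrices. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_{op}$ for the spectral norm, and $J$ for an all-ones matrix. Inequalities between matrices or vectors are entrywise. The letter $C$ denotes absolute constants, and subscripts indicate dependence on a parameter.

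A list $\lambda\in\mathbb R^n$ is *realizable* if it is the spectrum of a matrix in $\mathcal N_n$. We write $\lambda\cup\mu$ for the concatenation of two lists, and $\lambda^\circ$ for the list obtained by subtracting the mean from each entry. Put
$$s(\lambda)=\max\Big\{0,-\sum_i\lambda_i\Big\},\qquad \sigma(\lambda)=s(\lambda)/\sqrt n .$$

We measure failure of realizability in two ways. First, let $d(\lambda)$ be the Euclidean distance from $\lambda$ to the set of realizable lists of the same length. By the Hoffman–Wielandt theorem [9], it is the minimum of $\|T-A\|$ over $T\in\mathcal S_n$ with spectrum $\lambda$ and $A\in\mathcal N_n$. The function $d$ is 1-Lipschitz, and
$$d(\lambda\cup\mu)^2\le d(\lambda)^2+d(\mu)^2,\qquad \sigma(\lambda)\le d(\lambda)\le\sigma(\lambda)+d(\lambda^\circ).\tag{2.1}$$
The lower bound holds because realizable lists have nonnegative sum.

Second, let $\delta(\lambda)$ be the minimum of $\|v\|^2$ over vectors $v\ge0$ and matrices $T\in\mathcal S_n$ with spectrum $\lambda$ such that $T\ge-vv^T$. If $v,v'\ge0$ and $T\ge -vv^T-v'v'^T$, then $\delta(\lambda)\le\|v\|^2+\|v'\|^2$, as the vector with entries $(v_i^2+v_i'^2)^{1/2}$ shows. Using direct sums, the inequality $I\le J$, and diagonal matrices, respectively, we get
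$$\delta(\lambda\cup\mu)\le\delta(\lambda)+\delta(\mu),\qquad \delta(\lambda)\le\delta(\lambda^\circ)+s(\lambda),\qquad \delta(\lambda)\le\sum_i|\lambda_i|.\tag{2.2}$$
Both $d$ and $\delta$ are positively homogeneous. The quantity $\delta$ controls the Perron root.

**LEMMA 2.1.** *The list $(\rho,\lambda_1,\dots,\lambda_n)$ is realizable for every $\rho\ge9(\|\lambda\|_\infty+\delta(\lambda))$.*

*Proof.* Let $T$ and $v$ attain $\delta(\lambda)$. If $v=0$, take $T\oplus(\rho)$. Otherwise put $t=\|\lambda\|_\infty+\|v\|^2$ and $A=T+vv^T\ge0$, so that $\|A\|_{op}\le t$. The vector $w=\sum_{j\ge0}(A/2t)^jv$ satisfies $w\ge v$, $\|w\|^2\le4t$ and $Aw\le2tw$. Hence, for $u=w/\|w\|$,
$$T\ge-4t\,uu^T,\qquad Tu\le2tu,\qquad |u^TTu|\le t.$$
Let
$$Z=\begin{pmatrix}I-\frac12uu^T\\[2pt] -\frac{\sqrt3}2u^T\end{pmatrix},\qquad e=\begin{pmatrix}\frac{\sqrt3}2u\\[2pt] \frac12\end{pmatrix}.$$
The matrix $(Z\ \,e)$ is orthogonal, so $B=ZTZ^T+\rho ee^T$ has the required spectrum. Multiplying out and using the three inequalities above, we obtain
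$$B\ge\frac14\begin{pmatrix}(3\rho-25t)\,uu^T&\sqrt3(\rho-5t)\,u\\ \sqrt3(\rho-5t)\,u^T&\rho-3t\end{pmatrix}\ge0.\qquad\square$$

**LEMMA 2.2.** *Let $E\in\mathcal S_N$ have trace zero, and let at most $n$ unit vectors in $\mathbb R^N$ be given, where $n\ge2$. There is an orthogonal matrix $O$ such that, for all $x,y$ among these vectors,*
$$|x^TOEO^Ty|\le C\|E\|_{op}\sqrt{(\log n)/N}.$$

*Proof.* On the unit sphere, $z^TEz$ has mean zero and is $2\|E\|_{op}$-Lipschitz. By concentration of measure [12], its modulus exceeds $\tau\|E\|_{op}$ with probability at most $2e^{-cN\tau^2}$, where $c>0$ is absolute. Choose $O$ uniformly at random, and apply this to the directions of the at most $2n^2$ nonzero vectors $O^T(x\pm y)$. The union bound and polarization complete the proof. $\square$

The next lemma approximates a list by one in which every entry is repeated $N$ times.

**LEMMA 2.3.** *Let $\lambda\in[-1,1]^n$ have sum zero, let $1\le N\le n$, and put $k=\lfloor n/N\rfloor$. Then $\lambda=\lambda'\cup\lambda''$, where $\lambda'$ has length $kN$ and both parts have sums in $[-1,1]$. The list $(\lambda')^\circ$ can be split into $k$ groups of size $N$, whose means $c_h$ and diameters $w_h$ satisfy*
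$$\sum_hc_h=0,\qquad |c_h|\le2,\qquad N\sum_hc_h^2\le\|\lambda\|^2,\qquad \sum_hw_h\le2.$$

*Proof.* Order $\lambda$ so that all partial sums lie in $[-1,1]$, by always taking next an entry whose product with the current sum is nonpositive. Let $\lambda'$ consist of the first $kN$ entries. Sort $(\lambda')^\circ$ and cut it into consecutive groups. $\square$

## 3. Orthogonal bases with prescribed signs.

Let $q>3$ be a prime, let $\chi$ be the quadratic character of $\mathbb F_q$, and let $\psi(x)=e^{2\pi ix/q}$. We use three standard facts [13, Chapter 5].

1. For $a\ne0$, we have $\sum_x\psi(ax^2+zx)=\chi(a)\,\mathfrak g\,\psi(-z^2/4a)$, where $\mathfrak g^2=\chi(-1)q$.
2. For a cubic polynomial $f$, we have $|\sum_x\psi(f(x))|\le2\sqrt q$.
3. If $f$ has a simple root, then $|\sum_x\chi(f(x))|\le(\deg f-1)\sqrt q$.

**LEMMA 3.1.** *There are real orthogonal matrices $V_{a,b}$ of order $q^3$, for $(a,b)\in\mathbb F_q^2$, such that $V_{a,b}V_{a',b'}^T=V_{a-a',b-b'}$ and*
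$$\chi(-ab)\,V_{a,b}\ge-5q^{-2}J\quad\text{whenever } ab\ne0.$$

*Proof.* For $\xi=(w,c_1,c_2)\in\mathbb F_q^3$, put
$$f_{a,b}(\xi)=\begin{cases}\psi\big((ac_1^2+bc_2^2)/w\big),&w\ne0,\\ \psi\big(a(c_1^3+c_2^3)\big),&w=0.\end{cases}$$
Index rows and columns by $\mathbb F_q^3$, and define
$$V_{a,b}(x,x')=q^{-3}\sum_\xi f_{a,b}(\xi)\,\psi(\xi\cdot(x-x')).$$
The additive characters diagonalize this matrix, and its eigenvalues $f_{a,b}(\xi)$ have modulus one. It is real because $f_{a,b}(-\xi)=\overline{f_{a,b}(\xi)}$. The product formula follows from $f_{a,b}\overline{f_{a',b'}}=f_{a-a',b-b'}$.

Let $ab\ne0$ and $x-x'=(y,z_1,z_2)$. By the first fact, the terms with $w\ne0$ have sum
$$\chi(-ab)\,q\sum_{w\ne0}\psi\Big(w\Big(y-\frac{z_1^2}{4a}-\frac{z_2^2}{4b}\Big)\Big).$$
The inner sum is $q-1$ or $-1$. By the second fact, the terms with $w=0$ have a sum of modulus at most $4q$. Hence $\chi(-ab)V_{a,b}(x,x')\ge q^{-3}(-q-4q)$. $\square$

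Accordingly, we call $\chi(-(a-a')(b-b'))$ the *sign* of the two points $(a,b)$ and $(a',b')$.

**LEMMA 3.2.** *Let $q\ge q_0(t)$. Suppose that $t$ points with distinct first coordinates and a number $\varepsilon=\pm1$ are given. Then there is a nonvertical line in $\mathbb F_q^2$ with the following properties. Any two distinct points of the line have sign $\varepsilon$. Every vector in $\{\pm1\}^t$ is the vector of signs with the given points for at least $q/2^{t+1}$ points of the line.*

*Proof.* Let the points be $(a_l,b_l)$. Choose $\nu$ with $\chi(\nu)=\varepsilon$, and choose $\kappa$ different from all the numbers $b_l+\nu a_{l'}$. The line $b=\kappa-\nu a$ has the first property.

Its point with first coordinate $a$ has sign $\chi(g_l(a))$ with $(a_l,b_l)$, where $g_l(a)=(a-a_l)(\nu a+b_l-\kappa)$. By the choice of $\kappa$, every nonempty product of distinct $g_l$ has a simple root. Given $(s_l)\in\{\pm1\}^t$, expand
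$$2^{-t}\sum_a\prod_l\big(1+s_l\chi(g_l(a))\big),$$
apply the third fact, and discard the at most $2t$ roots of the $g_l$. This leaves at least $q/2^t-2t\sqrt q-2t$ suitable values of $a$. $\square$

An arbitrary sign pattern can be obtained by adding one point at a time, but this takes a large $q$. For a special class of patterns a small $q$ suffices. Call a symmetric matrix with zero diagonal a *chain matrix* if its indices split into consecutive blocks such that:

- the entries within each diagonal block are all nonnegative or all nonpositive;
- every nonzero entry outside the diagonal blocks joins one of the first two indices of a block to an index of the next block.

**LEMMA 3.3.** *Every list with sum zero is the spectrum of a chain matrix.*

*Proof.* We prove by induction on the length that, in addition, any one marked entry $x$ can be given an eigenvector supported on the first block. If $x=0$, take a first block of order one. The negative of a chain matrix is a chain matrix, so we may now assume $x>0$.

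Choose negative entries $-y_1,\dots,-y_j$ with
$$y_1+\dots+y_{j-1}<x\le y_1+\dots+y_j,$$
and put $y=x-y_1-\dots-y_{j-1}\in(0,y_j]$. Start with $\begin{pmatrix}0&y\\y&0\end{pmatrix}$. For $i=1,\dots,j-1$, let the current matrix $B$ have Perron root $r$ and nonnegative unit Perron vector $u$, and replace it by
$$\begin{pmatrix}B&cu\\cu^T&0\end{pmatrix},\qquad c=\sqrt{y_i(r+y_i)}.$$
This replaces the eigenvalue $r$ by $r+y_i$ and $-y_i$. We end with a nonnegative matrix $B$ with zero diagonal and spectrum $(x,-y,-y_1,\dots,-y_{j-1})$. The vector $p=(1,-1,0,\dots,0)^T/\sqrt2$ is an eigenvector for $-y$.

If $y=y_j$, the unused entries have sum zero, and we take a direct sum. Otherwise their sum is $y_j-y>0$, so one of them, say $z$, is positive. Replace $z$ by $z'=z-y_j+y$ and mark it. By induction, the resulting list is the spectrum of a chain matrix $M'$, with a unit eigenvector $u'$ for $z'$ supported on its first block. Put
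$$M=\begin{pmatrix}B&\tau pu'^T\\ \tau u'p^T&M'\end{pmatrix},\qquad \tau=\sqrt{(y_j-y)(z+y)}.$$
This is a chain matrix. The coupling replaces the eigenvalues $-y,z'$ by $-y_j,z$ and leaves the others unchanged. The Perron vector of $B$ is orthogonal to $p$, so it remains an eigenvector for $x$. $\square$

**PROPOSITION 3.4.**

(a) *Let signs $s_{ij}=s_{ji}=\pm1$ be given for distinct $i,j\in\{0,\dots,k\}$. For every prime $q\ge q_1(k)$, there are orthogonal matrices $V_0=I,V_1,\dots,V_k$ of order $q^3$ with $s_{ij}V_iV_j^T\ge-5q^{-2}J$.*

(b) *Let $M$ be a chain matrix of order $k$, and let $q\ge q_1$ be a prime, where $q_1$ is absolute. There are orthogonal matrices $V_1,\dots,V_k$ of order $q^3$ such that*
$$M_{ij}V_iV_j^T\ge-5q^{-2}|M_{ij}|\,J$$
*for all $(i,j)$ outside an exceptional set, on which $\sum M_{ij}^2\le8\|M\|^2/q$. If $k\le q/8$, there are no exceptions.*

*Proof.* (a) Choose points $(a_i,b_i)$ with the required signs one at a time, by Lemma 3.2. Their first coordinates are distinct because the signs are nonzero. Put $V_i=V_{a_i-a_0,\,b_i-b_0}$.

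(b) We assign a point $(a_i,b_i)$ to each index, block by block, and put $V_i=V_{a_i,b_i}$. Apply Lemma 3.2 with $\varepsilon$ the sign of the current block, and with the points of the first two indices of the preceding block (fewer, if there are fewer). Each index $i$ of the current block then has at least $q/8$ points on the line whose signs with those points agree with the entries of $M$.

Treat the indices in order. Choose a point not yet used in this block if there is one. In particular, the first two indices get distinct first coordinates. Otherwise choose the point that minimizes the sum of $M_{ij}^2$ over the earlier indices $j$ of the block assigned to it. This minimum is at most $(8/q)\sum_{j<i}M_{ij}^2$.

By Lemma 3.1, the only exceptions are pairs of distinct indices in one block that receive the same point. If $k\le q/8$, an unused point is always available. $\square$

## 4. The least Perron root.

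**THEOREM 4.1.** *Let $n\ge2$ and $\lambda\in[-1,1]^n$.*

(a) *The list $(\rho,\lambda_1,\dots,\lambda_n)$ is realizable for every $\rho\ge9s(\lambda)+Cn^{3/7}\sqrt{\log n}$.*

(b) *If $\sum_i\lambda_i\ge\eta n$ with $\eta>0$, then it is realizable for every $\rho\ge C_\eta n^{1/3}$.*

By Lemma 2.1, it suffices to bound $\delta(\lambda)$.

*Proof of* (a). By (2.2) and scaling, we may assume that $\lambda$ has sum zero and that $n$ is large. By Bertrand's postulate, there is a prime $q$ with $n^{2/7}/2\le q\le n^{2/7}$. Apply Lemma 2.3 with $N=q^3$. Then $k\le8n^{1/7}\le q/8$.

Apply Lemma 2.2 to the diagonal matrix of $(\lambda'')^\circ$ and the coordinate vectors. Since $\lambda''$ has fewer than $N$ entries, we get $\delta(\lambda'')\le1+C\sqrt{N\log n}$.

By Lemma 3.3, there is a chain matrix $M=\sum_hc_ho_ho_h^T$ with orthonormal vectors $o_h\in\mathbb R^k$. Take $V_1,\dots,V_k$ from Proposition 3.4(b), with no exceptions. Let $E_h$ be the diagonal matrix of the deviations of the $h$th group from $c_h$. It has trace zero and $\|E_h\|_{op}\le w_h$. By Lemma 2.2, applied to the $kN$ rows of the matrices $V_i$, there are orthogonal $O_h$ such that all entries of all the matrices $V_iO_hE_hO_h^TV_j^T$ have modulus at most $w_h\theta$, where $\theta=C\sqrt{(\log n)/N}$.

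The matrix $\sum_ho_ho_h^T\otimes(c_hI+O_hE_hO_h^T)$ has spectrum $(\lambda')^\circ$. Conjugating it by $V_1\oplus\dots\oplus V_k$ gives a matrix with blocks
$$T_{ij}=M_{ij}V_iV_j^T+\sum_ho_h(i)o_h(j)\,V_iO_hE_hO_h^TV_j^T .$$
Put $v_i=\big(\theta\sum_hw_ho_h(i)^2\big)^{1/2}$. By the Cauchy–Schwarz inequality and $|M_{ij}|\le2$,
$$T_{ij}\ge-(10q^{-2}+v_iv_j)J.$$
Therefore
$$\delta(\lambda')\le1+10q^{-2}kN+N\theta\sum_hw_h\le1+10kq+C\sqrt{N\log n}.$$
Both $kq$ and $\sqrt N$ are $O(n^{3/7})$, so (2.2) completes the proof. $\square$

In this proof, the variation within the groups is the expensive part. For (b), we put all of that variation into a single row and column of a small matrix, where it costs nothing extra.

**LEMMA 4.2.** *Let $M_1,\dots,M_L$ be symmetric matrices indexed by $\{0,\dots,k\}$, with entries in $[-1,1]$ and nonnegative diagonals. Suppose that they differ only in row and column $0$. Then the union $\lambda$ of their spectra satisfies $\delta(\lambda)\le C_kL^{1/3}$.*

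*Proof.* By (2.2), we may split the matrices into at most $2^k$ classes, and so assume that they have a common sign pattern $(s_{ij})$, with zero counted as positive.

First let $L=q^3$ for a prime $q\ge q_1(k)$. The direct sum of the $M_l$ is permutation similar to the block matrix with diagonal blocks $D_{ij}=\operatorname{diag}(M_1(i,j),\dots,M_L(i,j))$. Take $V_i$ from Proposition 3.4(a), and put $T_{ij}=V_iD_{ij}V_j^T$.

If $i,j\ge1$, then $D_{ij}$ is scalar and $T_{ij}=M_1(i,j)V_iV_j^T$. Since $V_0=I$, we have $T_{00}=D_{00}\ge0$ and $T_{0j}=D_{0j}V_0V_j^T$. The last matrix is obtained by multiplying the rows of $s_{0j}V_0V_j^T$ by numbers in $[0,1]$. Hence $T\ge-5q^{-2}J$, and $\delta(\lambda)\le5(k+1)q$.

For general $L$, repeatedly remove as many matrices as the largest prime cube allows, until only $O_k(1)$ remain. Each step removes at least one eighth of what is left. So (2.2) gives
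$$\delta(\lambda)\le C_k+5(k+1)L^{1/3}\sum_{t\ge0}(7/8)^{t/3}.\qquad\square$$

*Proof of Theorem 4.1*(b). Put $\epsilon=\eta/2$ and $u=\lceil2/\epsilon\rceil$. Divide the entries that are at least $\eta$ into *positive classes* $[\theta,\theta+\epsilon)$, with $\theta\in\{2\epsilon,3\epsilon,\dots\}$. Divide the negative entries into *negative classes* $[-\beta,-\beta+\epsilon)$, with $\beta\in\{\epsilon,2\epsilon,\dots\}$.

Give an entry of a positive class the *supply* $\theta$, and an entry of a negative class the *demand* $\beta+\epsilon$. Total supply minus total demand is at least $\sum_i(\lambda_i-\eta)\ge0$.

A *packet* of type $(\theta,\beta)$ consists of $u$ entries of class $\beta$ and $p=\lceil u\beta/\theta\rceil+1$ entries of class $\theta$. Its supply does not exceed its demand, because $p\theta\le u\beta+2\le u(\beta+\epsilon)$. Remove packets as long as possible. The remaining supply is always at least the remaining demand.

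When the process stops, either every negative class has fewer than $u$ entries, or every positive class has $O_\eta(1)$ entries. In the second case the remaining demand is $O_\eta(1)$. So in both cases only $O_\eta(1)$ negative entries remain. Nonnegative entries have $\delta=0$, and hence the remaining list has $\delta=O_\eta(1)$.

There are $O_\eta(1)$ types, so it suffices to treat the union of $L\le n$ packets of one type. Sort their entries in decreasing order, and cut them into consecutive groups $G_0,\dots,G_k$ of size $L$, where $k=p+u-1$. Put $c_j=\max G_j$ for $1\le j\le k$. Redistribute the entries into $L$ lists, each with one entry $\mu_j$ from each $G_j$. Every such list satisfies
$$\mu_0\ge c_1\ge\mu_1\ge\dots\ge c_k\ge\mu_k .\tag{4.1}$$
The sum of the differences $c_j-\mu_j$ within either class is at most $\epsilon$. Therefore
$$\sum_{j=1}^kc_j\ge(p-1)\theta-u\beta\ge0,\qquad \sum_{j=0}^k\mu_j-\sum_{j=1}^kc_j\ge\theta-2\epsilon\ge0.\tag{4.2}$$

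By Lemma 3.3 and the first inequality in (4.2), there is a matrix $M\in\mathcal S_k$ with eigenvalues $c_1,\dots,c_k$ and a constant nonnegative diagonal. By (4.1) and the converse of Cauchy's interlacing theorem [9, Section 4.3], each of the $L$ lists is the spectrum of a matrix
$$\begin{pmatrix}h&z^T\\z&M\end{pmatrix}.$$
Here $h\ge0$, by comparing traces and using the second inequality in (4.2). All entries lie in $[-1,1]$ because the eigenvalues do. Since $k=O_\eta(1)$, Lemma 4.2 completes the proof. $\square$

**EXAMPLE 4.3.** If $(\rho,\lambda)$ is the spectrum of $A\ge0$, then $\operatorname{Tr}A^3\ge0$ gives $\rho^3\ge-\sum_i\lambda_i^3$. Consider any $\lambda\in[-1,1]^n$ with $\sum_i\lambda_i\ge\eta n$ and $\sum_i\lambda_i^3\le-\eta n$. By Theorem 4.1(b), its least Perron root equals $(-\sum_i\lambda_i^3)^{1/3}$ up to a factor depending only on $\eta$.

For instance, let $7n/8$ entries be $1/2$ and let $n/8$ entries be $-1$. The mean is $5/16$, and the cubic condition is $\rho\ge n^{1/3}/4$. So the exponent in Theorem 4.1(b) cannot be lowered when $\eta\le5/16$.

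**REMARK 4.4.** Lemmas 2.1, 3.3 and 4.2 also give $\rho=O(L^{1/3})$ for $L$ copies of any fixed list with nonnegative sum, including sum zero.

## 5. The maximal angle for a prescribed spectrum.

We first consider lists in which no entry is comparable with the norm. For these, the sum is asymptotically the only obstruction.

**THEOREM 5.1.** *For every real list $\lambda$,*
$$\sigma(\lambda)\le d(\lambda)\le\sigma(\lambda)+C\|\lambda\|^{3/4}\|\lambda\|_\infty^{1/4}.$$

*Proof.* Centering does not increase $\|\lambda\|$ and at most doubles $\|\lambda\|_\infty$. So, by (2.1) and scaling, we may assume that $\lambda$ has sum zero and $\|\lambda\|_\infty=1$. Put $r=\|\lambda\|^2\le n$. We must show that $d(\lambda)\le Cr^{3/8}$, and since $d(\lambda)\le\sqrt r$ we may assume that $r$ is large.

Choose a prime $q$ with $r^{1/4}/2\le q\le r^{1/4}$, and apply Lemma 2.3 with $N=q^3$. Let $\mu$ be the list in which every $c_h$ is repeated $N$ times. We have $d(\lambda'')\le\sqrt N$ and $\sigma(\lambda')\le1$. The list $(\lambda')^\circ$ is within $2\sqrt N$ of $\mu$. Thus
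$$d(\lambda)\le1+3\sqrt N+d(\mu).$$

Let $M$ be a chain matrix with eigenvalues $c_h$, and take $V_i$ from Proposition 3.4(b). The matrix with blocks $M_{ij}V_iV_j^T$ has spectrum $\mu$. In a nonexceptional block, the negative entries have sum of squares at most $25q^{-4}N^2M_{ij}^2=25NM_{ij}^2/q$. In an exceptional block, this sum is at most $NM_{ij}^2$. Replacing the negative entries by zero gives
$$d(\mu)^2\le33N\|M\|^2/q\le33r/q.$$
Both $N$ and $r/q$ are $O(r^{3/4})$. $\square$

For a general list, the large entries form a separate problem of bounded order. For $r\le n$, let $\lambda^{[r]}$ be the list of length $r^2$ consisting of $r$ entries of $\lambda$ of largest modulus, followed by zeros.

**THEOREM 5.2.** *For every $\epsilon>0$ there is $r_0$ such that, whenever $n\ge r\ge r_0$ and $\lambda\in\mathbb R^n$ has norm one,*
$$\big|\,d(\lambda)^2-\sigma(\lambda)^2-d(\lambda^{[r]})^2\big|\le\epsilon .$$

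*Proof.* The *$K$-head* $\lambda^K$ of a list consists of its $K$ largest and $K$ smallest entries. The remaining entries form its *$K$-tail*. If $\|\lambda\|\le1$, the entries of the $K$-tail have modulus at most $K^{-1/2}$.

Consider a sequence of lists $\lambda$ of norm at most one, with lengths tending to infinity. After passing to a subsequence, $\sigma(\lambda)\to\sigma_0$, and $\lambda^K\to\alpha^K$ for each $K$. The lists $\alpha^K$ are the finite parts of a square-summable family $\alpha$. For $L>K$, inequality (2.1) gives $d(\alpha^L)\le d(\alpha^K)+\|\alpha^L\setminus\alpha^K\|$. Hence $D(\alpha)=\lim_Kd(\alpha^K)$ exists. We claim that
$$d(\lambda)^2\to\sigma_0^2+D(\alpha)^2.\tag{5.1}$$

The claim implies the theorem. Otherwise there would be a sequence of counterexamples with $r\to\infty$. Along a subsequence, $\lambda$ and $\lambda^{[r]}$ have the same limit $\alpha$, while $\sigma(\lambda^{[r]})\le r^{-1/2}\to0$. Applying (5.1) to both gives a contradiction.

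*Upper bound in* (5.1). Apply Theorem 5.1 to the $K$-tail, whose value of $\sigma$ also tends to $\sigma_0$. By (2.1),
$$\limsup d(\lambda)^2\le d(\alpha^K)^2+(\sigma_0+CK^{-1/8})^2.$$
Now let $K\to\infty$.

*Lower bound in* (5.1). Let $\mu$ be a realizable list nearest to $\lambda$, with both lists sorted in decreasing order. Then $\|\mu\|\le1$, because the realizable lists form a cone. Pass to a subsequence along which $d(\lambda)$ tends to its lower limit and $\mu^K\to\beta^K$ for each $K$.

Since $\sum_i\mu_i\ge0$, the Cauchy–Schwarz inequality shows that the $K$-tails of $\lambda$ and $\mu$ are at distance at least $\sigma_0-o(1)$. Therefore
$$\lim d(\lambda)^2\ge\sigma_0^2+\|\alpha-\beta\|^2.$$
As $D(\alpha)\le D(\beta)+\|\alpha-\beta\|$, it remains to show that $D(\beta)=0$.

Fix $\epsilon>0$, and choose $K$ with $\|\beta\setminus\beta^K\|<\epsilon$. Let $A\ge0$ have spectrum $\mu$. Let $H=U\Lambda U^T$ be the part of its spectral decomposition belonging to $\mu^K$. Denote the rows of $U$ by $u_x\in\mathbb R^{2K}$.

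Partition the unit sphere of $\mathbb R^{2K}$ into $m=m(K,\epsilon)$ sets of diameter at most $\epsilon/(2\sqrt{2K})$. Group the indices $x$ with $u_x\ne0$ according to the set containing $u_x/\|u_x\|$. For each nonempty group, form the vector with entries $\|u_x\|$ on the group and zero elsewhere, and normalize it. These vectors are the orthonormal columns of a nonnegative matrix $W$. Put $\Pi=WW^T$.

Replacing each direction $u_x/\|u_x\|$ by a fixed representative of its set changes $U$ by at most $\epsilon/2$, and produces columns in the range of $W$. Hence $\|U-\Pi U\|\le\epsilon/2$, and so $\|H-\Pi H\Pi\|\le\epsilon$.

Take any $L\ge\max\{m,2K,m/\epsilon^2\}$. Write $A=H+H'+A'$, where $H'$ belongs to $\mu^L\setminus\mu^K$ and $A'$ to the $L$-tail. Far enough along the sequence, $\|H'\|\le\epsilon$. Also $\|\Pi A'\Pi\|\le\sqrt{m/L}\le\epsilon$. Consequently,
$$\|\Pi A\Pi-H\|\le3\epsilon .$$

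The matrix $\Pi A\Pi$ has the same nonzero eigenvalues as the nonnegative matrix $W^TAW$, whose order is at most $m$. The sorted spectra of $\Pi A\Pi$ and $H$ both vanish outside their $L$-heads. By the Hoffman–Wielandt theorem, $\mu^K$, padded with zeros to length $2L$, is within $3\epsilon$ of a realizable list. In the limit, $d(\beta^L)\le4\epsilon$. This holds for all large $L$, and $\epsilon$ is arbitrary, so $D(\beta)=0$. $\square$

We now return to angles. For a nonzero positive semidefinite matrix $P$ of order $n\ge2$, let $\gamma(P)$ be the maximal angle between a nonzero matrix in $\mathcal N_n$ and a symmetric matrix with the eigenvalues of $P$. Then $\gamma(P)\ge\pi/2$ and $\gamma_n=\max_P\gamma(P)$.

**COROLLARY 5.3.** *Let $P$ be positive semidefinite of order $n\ge2$, with $\|P\|=1$ and spectrum $p$.*

(a) *We have $0\le\sin\gamma(P)-\cos\angle(P,I)\le C\|P\|_{op}^{1/4}$. In particular, $\gamma(P)=\frac\pi2+\angle(P,I)-o(1)$ as $\|P\|_{op}\to0$.*

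(b) *For $n\ge r\ge r_0(\epsilon)$, we have $\big|\sin^2\gamma(P)-\cos^2\angle(P,I)-d(-p^{[r]})^2\big|\le\epsilon$.*

(c) *Along a sequence of such matrices, $\gamma(P)\to\pi$ if and only if $\|P\|_{op}\to0$ and $\operatorname{Tr}P/\sqrt n\to0$.*

*Proof.* If $Q$ has spectrum $p$, the distance from $-Q$ to $\mathcal N_n$ is the sine of the maximal angle between $Q$ and $\mathcal N_n$ when that angle is obtuse, and is $1$ otherwise. Minimizing over $Q$ gives $d(-p)=\sin\gamma(P)$. Also $\sigma(-p)=\operatorname{Tr}P/\sqrt n=\cos\angle(P,I)$. So (a) and (b) follow from Theorems 5.1 and 5.2.

A realizable list nearest to $-p$ has largest entry at most $d(-p)$, and smallest entry at most $d(-p)-\|P\|_{op}$. By the Perron–Frobenius theorem, $\|P\|_{op}\le2d(-p)$. Together with (a), this proves (c). $\square$

## 6. Concluding remarks.

For bounded lists whose mean is bounded away from zero, a Perron root of order $n^{1/3}$ always suffices for exact symmetric realization, and the cubic trace condition shows that this order can be necessary. For arbitrary long lists, realizability up to a fixed angle reduces to the trace and to a problem of bounded order. Corollary 5.3(c) identifies all the positive semidefinite spectra that exhibit the phenomenon found in [5].

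Three quantitative questions remain open.

1. For lists in $[-1,1]$ with sum zero, we have shown only that the best exponent for the Perron root lies between $1/3$ and $3/7$.
2. The exponent $1/4$ of $\|\lambda\|_\infty$ in Theorem 5.1 may not be optimal. It cannot exceed $1/3$. Indeed, $m$ copies of $(-3,1,1,1)$ are at distance at least $\frac12(3-3^{1/3})m^{1/3}$ from every list with nonnegative sum of cubes, as one sees by comparing the $\ell^3$ norms of the positive and negative parts.
3. The proof of Theorem 5.2 uses compactness and gives no explicit value of $r_0$.
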